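\documentclass[11pt]{amsart}
\usepackage{a4wide,esint,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pot}{\mathrm{Pot}_N}
\newcommand{\Fluct}{\mathrm{Fluct}_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The edge and the maximum of the Coulomb gas potential]{On the influence of the edge on the maximum of the potential of a two-dimensional Coulomb gas}
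\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a two-dimensional Coulomb gas with a nondegenerate one-cut droplet, the maximum of the potential over a disk in the bulk is known to be $\beta^{-1/2}\log N$ to leading order. We show that this constant is not local: it can be changed by modifying the model far from the disk. We compute it for every fixed $\beta>0$ and for droplets with $C^2$ boundary and a positive $C^2$ density in the interior. The density may vanish like a power of the distance to each boundary curve, and the effective potential may vanish like a power along further closed curves, called outposts. The correction to $\beta^{-1/2}$ is given by an obstacle problem outside the droplet.

For example, a density vanishing to order $k$ on the boundary of a disk adds $(\frac1\beta-\frac14)\frac{k}{k+2}$ to the constant. A nondegenerate circular outpost around the circular law adds $(\frac1{2\beta}-\frac14)_+$, and for $\beta<2$ it holds a number of particles of order $\log N$.
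\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Model}
Fix $\beta>0$, identify $\R^2$ with $\CC$, and let $\g(x)=-\log|x|$. The Coulomb gas with confinement potential $V$ is the random configuration $X=(x_1,\dots,x_N)$ with law
\begin{equation}\label{gibbs}
d\PP_N=\frac1{Z_N}e^{-\beta\cH(X)}\,dX,\qquad \cH(X)=\frac12\sum_{i\ne j}\g(x_i-x_j)+N\sum_iV(x_i).
\end{equation}
Let $\mu$ be the equilibrium measure of $V$, let $\Sigma$ be its support (the \emph{droplet}), and put $h=\g*\mu$. For a suitable constant $c_V$, the \emph{effective potential}
\[
\zeta=h+V-c_V
\]
is nonnegative and vanishes on $\Sigma$, and this characterizes $\mu$ (see \cite{ST97}). We write $\mu$ also for its density. The potential of the gas and the fluctuation of a test function $\xi$ are
\[
\Pot(z)=\sum_i\log|z-x_i|+Nh(z),\qquad \Fluct(\xi)=\sum_i\xi(x_i)-N\int\xi\,d\mu .
\]

\subsection{Main Result}
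Let $\D$ be a closed disk in the interior of $\Sigma$. Lambert, Lebl\'e and Zeitouni \cite{LLZ24} proved for quadratic $V$ that $\max_\D\Pot/\log N\to1/\sqrt\beta$, and Peilen \cite{Pei24} extended this to nondegenerate one-cut potentials. The constant $1/\sqrt\beta$ is produced by the small scales inside $\D$. The hypotheses of \cite{Pei24}, on the other hand, concern the whole boundary of $\Sigma$. They are used to show that $\Fluct(h)=-\int\Pot\,d\mu$ is of order one. We ask whether they are an artefact of the proof:
\begin{quote}
Can the behavior of $V$ at the edge of the droplet, or beyond it, change the leading order of the maximum in the bulk?
\end{quote}
It can, and we compute the change.

We call the components of $\partial\Sigma$ \emph{edges}, and the components of $\{\zeta=0\}\setminus\Sigma$ \emph{outposts}. Under the assumptions of \S\ref{assumptions}, each of them is a closed curve $\Gamma$ on which $\zeta$ vanishes to some order $p_\Gamma\geq2$. On an edge, $\mu$ vanishes to order $p_\Gamma-2$. Set
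\begin{equation}\label{defa}
a_0=\frac1\beta-\frac14,\qquad a_\Gamma=\frac{4-\beta}{2\beta p_\Gamma}\ \text{ for an edge},\qquad a_\Gamma=\frac1{\beta p_\Gamma}\ \text{ for an outpost}.
\end{equation}
On $\Omega=(\CC\cup\{\infty\})\setminus\Sigma$, let $w$ solve the obstacle problem
\begin{equation}\label{defw}
w(z)=\sup\big\{f(z):\ f\in C(\overline\Omega)\text{ is subharmonic in }\Omega,\ f\le a_\Gamma\text{ on every edge or outpost }\Gamma\big\}.
\end{equation}

\begin{theo}\label{main}
Let $\beta>0$, let $V$ satisfy \textbf{(A1)}--\textbf{(A3)} of \S\ref{assumptions}, and let $\D$ be a closed disk in the interior of $\Sigma$. Then, in probability as $N\to\infty$,
\begin{equation}\label{limit}
\frac1{\log N}\max_{z\in\D}\Pot(z)\longrightarrow\frac1{\sqrt\beta}+a_0-w(\infty).
\end{equation}
\end{theo}

The correction comes from a deterministic part of $\Pot$ of order $\log N$, which we identify outside the droplet as well. Let $u=a_0-w(\infty)$ on $\Sigma$ and $u=w-w(\infty)$ on $\Omega$.

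\begin{propo}\label{profile}
Assume \textbf{(A1)}--\textbf{(A3)}. If $z$ lies on no edge or outpost, then
\[
\E\Big|\frac{\Pot(z)}{\log N}-u(z)\Big|\longrightarrow0,
\]
and the convergence is uniform on compact subsets of the interior of $\Sigma$. Moreover, for $\xi\in C_c^2(\CC)$,
\begin{equation}\label{linstat}
\frac{\Fluct(\xi)}{\log N}\longrightarrow\frac1{2\pi}\int u\,\Delta\xi\qquad\text{in }L^1(\PP_N).
\end{equation}
\end{propo}

In the following three cases $w$ is explicit.

\subsubsection*{Nondegenerate edges}
If there are no outposts and every $p_\Gamma=2$, then $w\equiv a_0$ and the limit is $1/\sqrt\beta$. So the one-cut assumption of \cite{Pei24} can be dropped.

\subsubsection*{Degenerate edges}
If there are no outposts, $w$ is harmonic with boundary values $a_\Gamma$. With $\omega$ the harmonic measure of $\Omega$ from infinity, the limit \eqref{limit} is
\begin{equation}\label{edges}
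\frac1{\sqrt\beta}+\Big(\frac1\beta-\frac14\Big)\sum_\Gamma\omega(\Gamma)\Big(1-\frac2{p_\Gamma}\Big).
\end{equation}
A degenerate outer edge thus raises the maximum when $\beta<4$ and lowers it when $\beta>4$. For instance, the polynomial $V=\frac32|x|^2-\frac34|x|^4+\frac16|x|^6$ has $\mu=\frac3\pi(1-|x|^2)^2$ on the unit disk and $p=4$, and the limit is $\frac1{\sqrt\beta}+\frac1{2\beta}-\frac18$. This is \emph{negative} for $\beta>4(2+\sqrt5)^2$. Since $\Pot(\infty)=0$, the global maximum then leaves every compact subset of the bulk.

Components with different edges also exchange particles. Suppose that $\Sigma$ consists of two components, bounded by single edges $\Gamma_1$ and $\Gamma_2$, and let $\omega_1(z)$ be the harmonic measure of $\Gamma_1$ from $z$. By \eqref{linstat}, the number of particles near the first component $\Sigma_1$ is, in probability,
\[
N\mu(\Sigma_1)+\Big(\frac{a_{\Gamma_2}-a_{\Gamma_1}}{2\pi}\int_\Omega|\nabla\omega_1|^2+o(1)\Big)\log N .
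\]

\subsubsection*{An outpost}
Let $R>1$. Take a smooth radial $V$ satisfying \textbf{(A1)} which equals $|x|^2/2$ near the closed unit disk, equals $\log|x|+\frac12+(|x|-R)^2$ near $|x|=R$, and exceeds $\log|x|+\frac12$ at all other points outside the unit disk. Then $\mu$ is the circular law and $|x|=R$ is an outpost with $p=2$. Here
\[
w(z)=a_0-\Big(\frac1{2\beta}-\frac14\Big)_+\min\Big(1,\frac{\log|z|}{\log R}\Big).
\]
Hence, in probability,
\begin{equation}\label{outpost}
\frac{\max_\D\Pot}{\log N}\to\frac1{\sqrt\beta}+\Big(\frac1{2\beta}-\frac14\Big)_+,\qquad
\frac{\#\{i:|x_i|>\frac{1+R}2\}}{\log N}\to\frac1{\log R}\Big(\frac1{2\beta}-\frac14\Big)_+ .
\end{equation}
So for $\beta<2$, two smooth potentials that have the same equilibrium measure and agree near the droplet can have different maxima. In \cite[\S1.3]{Pei24} the identity $\Sigma=\{\zeta=0\}$ is presented as a consequence of $\Delta V>0$ on $\{\zeta=0\}$. This example shows that the identity has to be read as a hypothesis there, and that for $\beta<2$ it cannot be removed.

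\subsection{Assumptions}\label{assumptions}
We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. For a curve $\Gamma$, let $d_\Gamma=\dist(\cdot,\Gamma)$.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Growth.} $V$ is locally Lipschitz and $\liminf_{|x|\to\infty}V(x)/\log|x|>1$.
\item[\textbf{(A2)}] \textbf{Coincidence set.} $\Sigma$ is the closure of a bounded open set with $C^2$ boundary, not necessarily connected. The set $\{\zeta=0\}\setminus\Sigma$ is a finite, possibly empty, union of disjoint $C^2$ Jordan curves. For every edge or outpost $\Gamma$ there is a real number $p_\Gamma\ge2$ such that
\[
\zeta\asymp d_\Gamma^{\,p_\Gamma},\qquad|\nabla\zeta|\lesssim d_\Gamma^{\,p_\Gamma-1}\qquad\text{near $\Gamma$, outside $\Sigma$.}
\]
\item[\textbf{(A3)}] \textbf{Density.} $\mu$ has a density which is positive and $C^2$ in the interior of $\Sigma$. For every edge $\Gamma$,
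\[
\mu\asymp d_\Gamma^{\,p_\Gamma-2},\qquad|\nabla^j\mu|\lesssim d_\Gamma^{\,p_\Gamma-2-j}\quad(j=1,2)\qquad\text{near $\Gamma$, inside $\Sigma$.}
\]
\end{enumerate}
The usual setting, with $V\in C^4$, $\Delta V>0$ on $\Sigma=\{\zeta=0\}$ and a regular $C^2$ free boundary, has $p_\Gamma=2$ throughout. All geometries and exponents occur, since one may choose $\mu$ and $\zeta$ and put $V=\zeta-h$.

\subsection{Connection with Literature}
The law of large numbers for the maximum was first proved for the Ginibre ensemble \cite{Lam20}. For $\beta=2$ and regular potentials, much finer Fisher--Hartwig asymptotics are now available \cite{BDHK25}. The results at general $\beta$ in \cite{LLZ24,Pei24} rest on the local laws and fluctuation estimates of \cite{AS21,Ser23}. These, like the central limit theorems of \cite{LS18,BBNY19}, assume a density bounded below. To our knowledge, all earlier results on the bulk maximum of \eqref{gibbs} give the constant $1/\sqrt\beta$.

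The closest antecedent of \eqref{edges} is the order one mean of linear statistics for nondegenerate droplets. It was predicted in \cite{ZW06}, and proved in \cite{AHM15} for $\beta=2$ and in \cite{LS18} for all $\beta$. In terms of the potential in the bulk, it reads $a_0\big(1+\log\Delta V(z)-\int\log\Delta V\,d\omega\big)$. At a degenerate edge the integral diverges, and a formal cutoff at distance $N^{-1/p_\Gamma}$ gives the correction in \eqref{edges}. Densities vanishing on a circle inside the droplet were studied for $\beta=2$ and radial $V$ in \cite{AL25}.

Planar outposts have been studied at $\beta=2$, for radial potentials and under compatibility conditions on the curves \cite{ACC23,AC24,AJ26,Nod26}. There the number of particles on an outpost is tight, with a Heine limit law. By \eqref{outpost}, $\beta=2$ is exactly the threshold below which this number grows logarithmically. A transition in $\beta$ for the occupation of a critical point by a log-gas on the line was found in \cite{FGSW15}.

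Several of our tools are adapted from earlier work. The insertion identity \eqref{insert} is classical \cite{Wid63}. Bounding the conditional law of one particle by subharmonicity is the Lagrange polynomial method of \cite{Ame21,AR23}; see also \cite{Tho25}. The transport and the three-term splitting in Section \ref{tech} follow \cite{LS18,Pei24}, and the second moment argument follows \cite{Kis15}. We prove all the estimates on the gas that we use.

\subsection{Proof Structure and Outline of Paper}
We compare the gases with $n$ and $n+1$ particles in the same external field, and denote by $c_n$ the normalized cost of adding a particle. The one-point function of the larger gas is a moment of order $\beta$ of the exponential of the potential of the smaller one. A transport shows that the potential contains a nearly independent Gaussian part, which improves H\"older's inequality between such moments.

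From this we deduce that on a curve $\Gamma$ the potential of $n$ particles is at most about $c_n+a_\Gamma\log N$. We also deduce that the potential of $n+1$ particles is at least about this large wherever $\Gamma$ carries particles. The same holds in the bulk with $a_0$. Both potentials vanish at infinity, and this forces $c_n\approx-w(\infty)\log N$.

Section \ref{proofs} proves Proposition \ref{profile} and Theorem \ref{main}, given the transport estimate, Proposition \ref{transport}. Section \ref{tech} proves that estimate.

\section{Proof of the Main Theorem}\label{proofs}

Throughout, $N$ is large, $L=\log N$, and $n-N$ is a fixed integer. Constants may depend on $V$, $\beta$, $n-N$ and other fixed parameters. We write $\D(x,s)$ for the closed disk of center $x$ and radius $s$, and $tB$ for a disk $B$ dilated by $t$ about its center.

\subsection{Infrastructure}

\subsubsection{Adding a particle}
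Let $\PP_n$, $\E_n$ and $Z_n$ be defined by \eqref{gibbs} with $n$ particles, the external field still being $NV$. For a configuration $X$ of $n$ points, put
\[
U_X(z)=\sum_i\log|z-x_i|+nh(z),\qquad\nu_X=\sum_i\delta_{x_i}-N\mu,\qquad X^i=X\setminus\{x_i\}.
\]
We often drop the subscript $X$. Then $U=\Pot$ if $n=N$. In all cases $\Delta U=2\pi(\sum\delta_{x_i}-n\mu)$, and $U$ is harmonic near $\infty$ with $U(\infty)=0$. Note that
\begin{equation}\label{remove}
U_X=U_{X^i}+\log|\cdot-x_i|+h .
\end{equation}
Let $\zeta_n=N\zeta+(n-N)h$. By \textbf{(A1)} we have $|h(x)|+\log(1+|x|)\lesssim1+\zeta(x)$, so $\frac12N\zeta-C\le\zeta_n\le2N\zeta+C$. Define $c_n$ by
\[
e^{-\beta c_n}=(n+1)e^{-\beta Nc_V}Z_n/Z_{n+1}.
\]
Since $\sum_i\log|y-x_i|-NV(y)=U_X(y)-\zeta_n(y)-Nc_V$, we have for $F\ge0$
\begin{equation}\label{insert}
\E_{n+1}\sum_iF(x_i,X^i)=e^{-\beta c_n}\int\E_n\big[F(y,X)e^{\beta(U_X(y)-\zeta_n(y))}\big]\,dy .
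\end{equation}
In particular, the one-point function of $\PP_{n+1}$ is
\begin{equation}\label{rho}
\rho_{n+1}(y)=e^{-\beta(c_n+\zeta_n(y))}\,\E_ne^{\beta U(y)} .
\end{equation}

\subsubsection{A priori bounds}
\begin{lem}\label{local}
Suppose that $N\mu\lesssim s^{-2}$ on $B=\D(x,s)$. For every configuration of $n$ points, the following hold.
\begin{enumerate}
\item[(i)] $U(x)-C$ is at most the average of $U$ over any disk or annulus in $B$ centered at $x$. Also $\sup_{\frac12B}e^{\gamma U}\lesssim s^{-2}\int_Be^{\gamma U}$ for fixed $\gamma>0$.
\item[(ii)] If $\sup_BU\le U(x)+t$, then $U\ge U(x)-C$ on $\D(x,cse^{-t})$.
\end{enumerate}
\end{lem}
\begin{proof}
On $B$, the function $nh$ is a harmonic function plus the Green potential of $n\mu$, and the latter is $O(1)$. So $U=\log|F|+O(1)$ with $F$ holomorphic. Now (i) is the sub-mean value inequality, and (ii) follows from Cauchy's estimate $|F'|\lesssim e^t|F(x)|/s$ on $\frac12B$.
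\end{proof}

\begin{lem}\label{apriori}
We have $\rho_n\lesssim N^3e^{-\beta N\zeta/2}$. There is a random variable $\tau\ge L$ with $\PP_n(\tau>L+t)\lesssim N^3e^{-\beta t/4}$, such that $N\zeta(x_i)\le\tau$ for all $i$ and
\begin{equation}\label{twosided}
-C\tau-\log^+\frac1{\dist(z,X)}\le U_X(z)\le C\tau\qquad\text{for all }z .
\end{equation}
\end{lem}
\begin{proof}
The function $U_{X^i}$ is subharmonic in $\Omega$ and vanishes at $\infty$. So its supremum $M_i\ge0$ is attained at some $z\in\Sigma$. Lemma \ref{local}(i) on $\D(z,1/N)$ gives $\int e^{\beta(U_{X^i}-\zeta_{n-1})}\gtrsim N^{-2}e^{\beta M_i}$. The conditional density of $x_i$ given $X^i$ is therefore at most
\[
CN^2\exp\big(-\beta(M_i-U_{X^i}+N\zeta/2)\big).
\]
This gives the bound on $\rho_n$, and the tail bound for
\[
\tau=L+\max_i\big(M_i-U_{X^i}(x_i)+N\zeta(x_i)\big).
\]

By Lemma \ref{local}(ii), $U_{X^i}\ge M_i-\tau-C$ on $B_i=\D(x_i,ce^{-\tau}/N)$. The supremum $M\ge0$ of $U_X$ is also attained on $\Sigma$, so \eqref{remove} gives $M\le M_i+C\tau$. Using \eqref{remove} again,
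\[
U_X\ge M-C\tau+\log|\cdot-x_i|\quad\text{on }B_i .
\]
In particular $U_X\ge M-C\tau$ on $\partial B_i$. Now $U_X$ is superharmonic on the sphere away from $X$. By the minimum principle, $U_X\ge M-C\tau$ outside $\bigcup B_i$. Evaluating at $\infty$ gives $M\le C\tau$, and \eqref{twosided} follows.
\end{proof}

We record some consequences. Let
\[
K(X)=1+\sup_x\fint_{\D(x,1/N)}|U_X| .
\]
By Lemma \ref{local}(i), $\sup U_X\lesssim K(X)$. For a disk $B$ of radius $s\ge1/N$ and $f\in C^2$ supported in $B$, integration by parts gives the first of the bounds
\begin{equation}\label{bump}
\Big|\int f\,d\nu_X\Big|\lesssim K(X)s^2\|\nabla^2f\|_\infty,\qquad\#(X\cap B)\lesssim N\mu(2B)+K(X),
\end{equation}
and the second follows from the first. The $t$-neighborhood of $X$ has area at most $\pi nt^2$, so \eqref{twosided} and \eqref{remove} give $K(X)+K(X^i)\lesssim\tau$. Also $\PP_n(\dist(z,X)<t)\lesssim N^3t^2$. Hence, for fixed $k$ and uniformly in $z$,
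\begin{equation}\label{moments}
\E_nK(X)^k\lesssim L^k,\qquad\E_nU(z)^2\lesssim L^2,\qquad|c_n|\lesssim L .
\end{equation}
For the lower bound on $c_n$, integrate \eqref{rho} over $\Sigma$ and use Jensen's inequality. For the upper bound, take $F=\one\{\sup U\le C_1L\}$ in \eqref{insert}, with $C_1$ so large that the left side is at least $1$.

Fix a disk $B_0$ containing $\{\zeta\le1\}$, and define
\[
\cG=\{X\subset B_0:K(X)\le L^2\},\qquad\cG'=\{X\subset B_0:K(X)\le L^5\}.
\]
On the event $\{\tau\le L^{3/2}\}$, the configuration $X$ and all the $X^i$ belong to $\cG$. The complement of this event has probability $O(N^{-A})$ for every $A$.

\subsubsection{Transport}
Fix $\delta\in(0,1]$. Let $\mathcal Z\subset\Sigma$ consist of one or two points, let $N^{-1/2}\le\ell_0\le1$, and put $\ell(x)=\ell_0+\dist(x,\mathcal Z)$. A smooth vector field $v$, compactly supported in the interior of $\Sigma$, is \emph{admissible} if on its support
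\begin{equation}\label{admissible}
\ell\lesssim\dist(\cdot,\partial\Sigma),\qquad N\mu\ell^2\gtrsim N^\delta,\qquad|\nabla^jv|\lesssim\ell^{-1-j}\quad(j=0,1,2).
\end{equation}
Put
\[
\phi_v=\mathrm{Id}+\frac v{N\mu},\qquad Q(v,v')=\iint\g(x-y)\dv v(x)\dv v'(y)\,dx\,dy ,
\]
and let $\phi_v$ act on configurations point by point.

\begin{prop}\label{transport}
There are random variables $W_v$, linear in $v$, such that for admissible $v$ and measurable $F\ge0$,
\begin{equation}\label{shiftlaw}
(1-o(1))\,\E_n[\one_\cG F]\le\E_n\Big[\one_{\cG'}F(\phi_vX)\,e^{-\beta W_v-\frac\beta2Q(v,v)}\Big]\le(1+o(1))\,\E_nF .
\end{equation}
If moreover $\mathcal Z=\{z\}$ and $v=0$ on $\D(z,\ell_0)$, then
\begin{equation}\label{shiftpot}
U_{\phi_vX}(y)=U_X(y)+(\g*\dv v)(y)+o(1)\qquad\text{for }X\in\cG',\ |y-z|\le\ell_0/2 .
\end{equation}
The errors are uniform, given $\delta$ and the constants in \eqref{admissible}.
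\end{prop}

Taking $F=1$ and the field $-v/\beta$, we get
\begin{equation}\label{gauss}
\E_n\big[\one_{\cG'}e^{W_v}\big]=(1+o(1))\,e^{Q(v,v)/2\beta}.
\end{equation}

We use the following fields. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $A$ be a smooth probability density on the circle. For $s<s'$, put
\[
v_{z,s,s'}(z+te^{i\vartheta})=\big(\chi(t/s)-\chi(t/s')\big)A(\vartheta)\frac{e^{i\vartheta}}t .
\]
Then $\dv v_{z,s,s'}=\sigma_{z,s}-\sigma_{z,s'}$, where $\sigma_{z,s}=\chi'(t/s)A(\vartheta)/(st)$ is a probability density on $\D(z,2s)$ bounded by $Cs^{-2}$. Consequently
\begin{equation}\label{cov}
\begin{aligned}
\g*\sigma_{z,s}(y)&=-\log\max(s,|y-z|)+O(1),\\
\iint\g(x-y)\,d\sigma_{z,s}(x)\,d\sigma_{z',s'}(y)&=-\log\max(s,s',|z-z'|)+O(1).
\end{aligned}
\end{equation}

Fix a compact subset $\cK$ of the interior of $\Sigma$. A \emph{site} is a point $z\in\cK\cup\partial\Sigma$. We put $p=2$ if $z\in\cK$, and $p=p_\Gamma$ if $z$ lies on the edge $\Gamma$. In both cases let
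\[
r=N^{-1/p},\qquad a=\frac{4-\beta}{2\beta p}.
\]
Thus $r$ is the interparticle distance at $z$, and $a$ equals $a_0$ or $a_\Gamma$. All estimates below are uniform over sites.

\begin{lem}[Improved H\"older inequality]\label{holder}
Fix $0<\gamma<\gamma'$ and a small $\kappa>0$. For a site $z$ and $|y-z|\le N^\kappa r$,
\[
\big(\E_n[\one_\cG e^{\gamma U(y)}]\big)^{1/\gamma}\lesssim(N^\kappa r)^{\frac{\gamma'-\gamma}{2\beta}}\big(\E_ne^{\gamma'U(y)}\big)^{1/\gamma'}.
\]
\end{lem}
\begin{proof}
Let $\ell_0=2N^\kappa r$ and $v=v_{z,\ell_0,s'}$, with $s'$ a small constant. If $z\in\cK$, take $A$ uniform. If $z\in\partial\Sigma$, rotate a fixed $A$ so that it is supported within $\pi/4$ of the inward normal. On $\supp v$ we then have $\ell\lesssim\dist(\cdot,\partial\Sigma)$ and $N\mu\ell^2\gtrsim N\ell_0^p\ge N^{p\kappa}$. So $v$ is admissible.

Put $b=-\log\ell_0$. By \eqref{cov}, both $Q(v,v)$ and $\g*\dv v(y)$ equal $b+O(1)$. For fixed $t>0$, Proposition \ref{transport} with the field $tv/\beta$ and $F=e^{tU(y)}$ gives
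\[
\E_n[\one_\cG e^{tU(y)}]\lesssim e^{t^2b/2\beta}\,\E_n\big[\one_{\cG'}e^{t(U(y)-W_v)}\big]\lesssim\E_ne^{tU(y)} .
\]
Use the first inequality with $t=\gamma$, then H\"older's inequality for $\one_{\cG'}e^{U(y)-W_v}$, then the second inequality with $t=\gamma'$.
\end{proof}

\subsection{The Deterministic Part of the Potential}
We first find the size of $U$ relative to $c_n$ at the sites, and then on the outposts.

\begin{prop}[Upper bound at a site]\label{upper}
For a site $z$, we have $\E_n(U(z)-c_n-aL)_+=o(L)$.
\end{prop}
\begin{proof}
On $\D(z,2r)$ we have $N\mu\lesssim r^{-2}$ and $|\zeta_n|\lesssim1$. By Lemma \ref{local}(i), \eqref{rho}, \eqref{bump} and \eqref{moments},
\[
\E_ne^{\beta U(z)}\lesssim r^{-2}e^{\beta c_n}\int_{\D(z,r)}\rho_{n+1}\lesssim Lr^{-2}e^{\beta c_n}.
\]
Fix $\eps>0$. Lemma \ref{holder} with $\gamma'=\beta$ gives
\[
\frac1\gamma\log\E_n[\one_\cG e^{\gamma U(z)}]\le c_n+\Big(\frac2{\beta p}-\frac{\beta-\gamma}{2\beta}\Big(\frac1p-\kappa\Big)+o(1)\Big)L\le c_n+(a+\eps)L,
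\]
if $\gamma$ and $\kappa$ are small. Hence $\E_n[\one_\cG(U(z)-c_n-(a+\eps)L)_+]\le1/\gamma$. The complement of $\cG$ contributes $o(1)$ by \eqref{moments}.
\end{proof}

\begin{prop}[Lower bound near a site]\label{lower}
For a site $z_0$ and $|z-z_0|\le Lr$, we have, uniformly, $\E_{n+1}(c_n+aL-U(z))_+=o(L)$.
\end{prop}
\begin{proof}
Fix a small $\eps>0$. By \eqref{moments}, it suffices to show that $U(z)\ge c_n+(a-4\eps)L$ with $\PP_{n+1}$-probability $1-o(1)$. Take $\kappa$ sufficiently small in terms of $\eps$, $\beta$ and $p$, and put
\[
B=\D(z_0,N^\kappa r),\qquad s=N^{-p\kappa}r,\qquad t=c_n+\Big(a+\frac1p-\eps\Big)L .
\]
By \textbf{(A2)} and \textbf{(A3)}, on $2B$ we have $N\mu\lesssim s^{-2}$ and $|\nabla\zeta_n|\lesssim s^{-1}$. By \eqref{bump}, $\int_{2B}\rho_{n+1}\lesssim N^{p\kappa}$.

\emph{Step 1: the potential near the particles.} Call a particle $x_i\in B$ \emph{steep} if $\sup_{\D(x_i,s)}U_{X^i}>U_{X^i}(x_i)+\eps L$. By \eqref{insert} and Lemma \ref{local}(i), the expected number of steep particles is at most
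\[
N^{-\beta\eps}\int_Be^{-\beta(c_n+\zeta_n(y))}\,\E_n\sup_{\D(y,s)}e^{\beta U}\,dy\lesssim N^{-\beta\eps}\int_{2B}\rho_{n+1}=o(1).
\]
Call $x_i\in B$ \emph{low} if $X^i\in\cG$ and $U_{X^i}(x_i)<t$. We use \eqref{insert}, the bound $\one_{U<t}\le e^{\beta\eps(t-U)}$, and Lemma \ref{holder} with $\gamma=\beta(1-\eps)$ and $\gamma'=\beta$. The expected number of low particles is at most
\[
e^{\beta\eps t}\int_Be^{-\beta(c_n+\zeta_n(y))}\,\E_n[\one_\cG e^{\gamma U(y)}]\,dy\lesssim e^{\beta\eps(t-c_n)}(N^\kappa r)^{\beta\eps(1-\eps)/2}\int_B\rho_{n+1}^{1-\eps}.
\]
The last integral is $O(|B|^\eps N^{p\kappa})$ by H\"older's inequality. Since $\beta(a+\frac1p)=\frac{4+\beta}{2p}$, the resulting exponent of $N$ is
\[
\frac{\eps(4+\beta)}{2p}-\beta\eps^2-\frac{\beta\eps(1-\eps)}{2p}-\frac{2\eps}p+O(\kappa)=-\beta\eps^2\Big(1-\frac1{2p}\Big)+O(\kappa)<0 .
\]
So with probability $1-o(1)$ we have $\tau\le L^{3/2}$, and no particle is steep or low. Put $s_*=csN^{-\eps}$. By Lemma \ref{local}(ii) and \eqref{remove}, we then have
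\begin{equation}\label{circles}
U_X\ge t+\log s_*-C\ge c_n+(a-3\eps)L\qquad\text{on }\partial\D(x_i,s_*),\text{ for all }x_i\in B .
\end{equation}
By \eqref{rho} and Lemma \ref{local}(i), $\rho_{n+1}\lesssim s^{-2}N^{p\kappa}$ on $B$. So $z$ lies in one of these disks with probability $O(N^{p\kappa-2\eps})=o(1)$, and we assume that it does not.

\emph{Step 2: a barrier.} Choose $y_0$ with $|y_0-z_0|=4Lr$, on the inward normal if $z_0\in\partial\Sigma$. Then $N\mu\gtrsim r^{-2}$ on $B'=\D(y_0,Lr)$. Define
\[
\Phi(x)=L^{3/4}\frac{|x-y_0|^2}{2(Lr)^2}\ \text{ on }B',\qquad\Phi(x)=L^{3/4}\Big(\frac12+\log\frac{|x-y_0|}{Lr}\Big)\ \text{ off }B' .
\]
Then $\Phi\ge0$ and $\Delta\Phi=2L^{-5/4}r^{-2}\one_{B'}\le2\pi(n+1)\mu$. Thus $U_X+\Phi$ is superharmonic in the region obtained from $\frac12B$ by removing the disks $\D(x_i,s_*)$, $x_i\in B$.

On the part of $\partial(\frac12B)$ outside these disks, we have $U_X\ge-CL^{3/2}$ by \eqref{twosided}, while $\Phi\ge\frac\kappa2L^{7/4}$. Together with \eqref{circles} and $|c_n|\lesssim L$, this gives $U_X+\Phi\ge c_n+(a-3\eps)L$ on the whole boundary of the region. By the minimum principle the same holds at $z$, where $\Phi(z)\lesssim L^{3/4}$.
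\end{proof}

For each outpost $\Gamma$, fix a thin tubular neighborhood $\cN_\Gamma$ whose closure meets $\{\zeta=0\}$ only in $\Gamma$.

\begin{prop}[Outposts]\label{outposts}
Let $\Gamma$ be an outpost, and fix a small $\eps>0$.
\begin{enumerate}
\item[(i)] $\E_n(U(z)-c_n-a_\Gamma L)_+=o(L)$, uniformly for $z\in\Gamma$.
\item[(ii)] With $\PP_{n+1}$-probability $1-o(1)$, every particle $x_i\in\cN_\Gamma$ satisfies $U_X\ge c_n+(a_\Gamma-4\eps)L$ on $\partial\D(x_i,N^{-2\eps})$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $p=p_\Gamma$ and $M(Y)=\max_\Gamma U_Y$. Let $Y\in\cG$. The function $U_Y$ is subharmonic in $\cN_\Gamma$ and at most $CL^2$. In $\cN_\Gamma\setminus\Gamma$, the harmonic measure of $\partial\cN_\Gamma$ from $x$ is $O(d_\Gamma(x))$. Therefore
\[
U_Y\le M+Cd_\Gamma\,(CL^2-M)\quad\text{in }\cN_\Gamma .
\]
Since $U_Y\ge-L^2$ at some point within $1/N$ of $\Gamma$, this forces $M\ge-2L^2$. It follows that
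\begin{equation}\label{tube}
U_Y\le M(Y)+C\quad\text{on }\{d_\Gamma\le L^{-2}\}.
\end{equation}
By Lemma \ref{local}(ii), $U_Y\ge M-C$ on a disk of radius $cL^{-2}$ centered on $\Gamma$. Also $\zeta_n\le C$ on $\{d_\Gamma\le N^{-1/p}\}$. So $\int_{\cN_\Gamma}e^{\beta(U_Y-\zeta_n)}\gtrsim L^{-2}N^{-1/p}e^{\beta M}$. By \eqref{rho} and \eqref{bump},
\begin{equation}\label{maxmoment}
\E_n\big[\one_\cG e^{\beta(M-c_n)}\big]\lesssim L^2N^{1/p}\int_{\cN_\Gamma}\rho_{n+1}\lesssim L^3N^{1/p}=L^3N^{\beta a_\Gamma}.
\end{equation}
With \eqref{moments}, this proves (i).

For (ii), we use \eqref{insert} and $\int_{\cN_\Gamma}e^{-\beta\zeta_n}\lesssim N^{-1/p}$. The expected number of $x_i\in\cN_\Gamma$ with $U_{X^i}(x_i)<c_n+(a_\Gamma-\eps)L$ is $O(N^{-\beta\eps})$. By \eqref{maxmoment}, the expected number with $X^i\in\cG$ and $U_{X^i}(x_i)<M(X^i)-\eps L$ is $O(L^3N^{-\beta\eps})$.

Suppose that there are no particles of either kind and that $\tau\le L^{3/2}$. Then every $x_i\in\cN_\Gamma$ has $d_\Gamma(x_i)\le L^{-2}/2$. By \eqref{tube} and Lemma \ref{local}(ii), $U_{X^i}\ge c_n+(a_\Gamma-\eps)L-C$ on $\D(x_i,N^{-2\eps})$. We conclude by \eqref{remove}.
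\end{proof}

\begin{proof}[Proof of Proposition \ref{profile}]
By the bound on $\rho_n$ in Lemma \ref{apriori}, the function $\E_nU=-\g*(\rho_n-n\mu)$ is continuous on the sphere and subharmonic in $\Omega$. By Propositions \ref{upper} and \ref{outposts}(i), $(\E_nU-c_n)/L$ becomes a competitor in \eqref{defw} after subtracting a constant $o(1)$. Hence
\begin{equation}\label{extupper}
\E_nU\le c_n+(w+o(1))L\qquad\text{in }\Omega .
\end{equation}

For the reverse bound, fix a small $\eps>0$, a competitor $f$ in \eqref{defw}, and a point $z\in\Omega$ lying on no outpost. Let
\[
\Omega_N=\{y\in\Omega:\ d_\Gamma(y)>LN^{-1/p_\Gamma}\text{ for every edge }\Gamma\}.
\]
Let $H\ge0$ be the random harmonic function in $\Omega_N$ with boundary values $(c_n+a_\Gamma L-U)_+$ on the curve parallel to $\Gamma$. By Proposition \ref{lower}, $\E_{n+1}H(z)=o(L)$.

If $\tau\le L^{3/2}$, then $N\zeta(x_i)\le L^{3/2}$ for all $i$. By \textbf{(A2)}, every particle in $\overline{\Omega_N}$ is then within $o(1)$ of an outpost. Remove from $\Omega_N$ the disks of radius $N^{-2\eps}$ about these particles. In the remaining region, which contains $z$, the function
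\[
U+H-c_n-Lf
\]
is superharmonic. By Proposition \ref{outposts}(ii) and the continuity of $f$, it is at least $-5\eps L$ on the boundary, with probability $1-o(1)$. We apply the minimum principle. Since $f$ and $\eps$ were arbitrary,
\begin{equation}\label{extlower}
\PP_{n+1}\big(U(z)<c_n+(w(z)-\eps)L\big)\to0\qquad\text{for every }\eps>0 .
\end{equation}

Now take $z=\infty$, where $U=0$. Then \eqref{extupper} and \eqref{extlower} give
\begin{equation}\label{cn}
c_n=-(w(\infty)+o(1))L\qquad\text{for every fixed value of }n-N .
\end{equation}
We use the upper bounds with $n=N$ and the lower bounds with $n=N-1$. Propositions \ref{upper} and \ref{lower} give the convergence on $\cK$, uniformly. Likewise \eqref{extupper}, \eqref{extlower} and \eqref{moments} give it in $\Omega$ away from the outposts. Finally $\Fluct(\xi)=\frac1{2\pi}\int\Pot\,\Delta\xi$, so \eqref{linstat} follows from \eqref{moments} and dominated convergence.
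\end{proof}

By Lemma \ref{apriori}, all particles are within $o(1)$ of $\{\zeta=0\}$ with probability $1-o(1)$. So \eqref{linstat} also gives the particle counts stated in the introduction.

\subsection{Proof of Main Theorem}
\begin{proof}[Proof of Theorem \ref{main}]
Let $\cK$ be a slightly larger disk than $\D$. Put $m=a_0-w(\infty)$ and $r=N^{-1/2}$.

\emph{Upper bound.} Let $\gamma=2\sqrt\beta$, and fix an integer $k$ with $\beta k>\gamma$. As in \eqref{rho}, the $k$-point function of $\PP_{N+k}$ at $y_1,\dots,y_k\in\Sigma$ is
\[
e^{-\beta(c_N+\dots+c_{N+k-1})}\prod_{i<j}|y_i-y_j|^\beta\ \E_Ne^{\beta\sum_jU(y_j)} .
\]
For $z\in\cK$, consider the annuli $A_j=\{2jr\le|y-z|\le(2j+1)r\}$, $1\le j\le k$, which are at distance at least $r$ from one another. By \eqref{bump} and \eqref{moments}, the integral of the $k$-point function over $\prod_jA_j$ is $O(L^k)$. By Lemma \ref{local}(i) and Jensen's inequality, $e^{\beta kU(z)}$ is at most a constant times the average of $e^{\beta\sum_jU(y_j)}$ over $\prod_jA_j$. With \eqref{cn}, this gives
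\[
\E_Ne^{\beta kU(z)}\lesssim L^kr^{-2k-\beta k(k-1)/2}e^{\beta(c_N+\dots+c_{N+k-1})}=N^{\beta k(m+k/4)+o(1)} .
\]
Lemma \ref{holder}, with $\gamma'=\beta k$ and $\kappa$ arbitrarily small, now yields
\[
\E_N[\one_\cG e^{\gamma U(z)}]\le N^{\gamma m+\gamma^2/4\beta+o(1)} .
\]
By Lemma \ref{local}(i), $\max_\D e^{\gamma U}\lesssim N\int_\cK e^{\gamma U}$. Hence $\E_N[\one_\cG\max_\D e^{\gamma U}]\le N^{\gamma m+2+o(1)}$. Since $2/\gamma=1/\sqrt\beta$, Markov's inequality gives the upper bound.

\emph{Lower bound.} Fix $0<\gamma<2\sqrt\beta$, then $\eps>0$ with $\gamma^2/2+\gamma\eps<2\beta$, and an integer $J\ge2$. Put
\[
\kappa=\frac1{2J+2},\qquad b=\kappa L,\qquad s_j=N^{-j\kappa}\quad(1\le j\le J),
\]
so that $s_J=N^\kappa r$. For $z\in\D$, take $A$ uniform and let
\[
v_z^j=v_{z,s_{j+1},s_j}\quad(1\le j<J),\qquad v_z=\sum_jv_z^j=v_{z,s_J,s_1}.
\]
Linear combinations of the $v_z^j$ and $v_{z'}^j$ with bounded coefficients are admissible, with $\mathcal Z=\{z,z'\}$ and $\ell_0=s_J$. By \eqref{cov}, $Q(v_z^i,v_z^j)=b\one_{i=j}+O(1)$. Define
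\[
\Lambda_z=\one_{\cG'}\exp\Big(\gamma W_{v_z}-\frac{\gamma^2}{2\beta}Q(v_z,v_z)\Big),
\]
and let $E_z$ be the event that
\[
W_{v_z^j}\le\frac{(\gamma+\eps)b}\beta\ \text{ for all }j,\qquad\text{and}\qquad U(z)\ge(m-\eps)L+\frac{\gamma(J-1)b}\beta .
\]
We show that $I=\fint_\D\Lambda_z\one_{E_z}\,dz$ tends to $1$ in probability.

By \eqref{gauss}, we have $\E_N\Lambda_z=1+o(1)$ and $\E_N[\Lambda_z\exp(\eps W_{v_z^j})]\lesssim e^{(\gamma\eps+\eps^2/2)b/\beta}$. So the failure of the first condition in $E_z$ contributes $O(e^{-\eps^2b/2\beta})=o(1)$ to $\E_N\Lambda_z$. For the second condition, apply Proposition \ref{transport} to the field $-\gamma v_z/\beta$, for which the weight in \eqref{shiftlaw} is $\Lambda_z$. This transport lowers $U(z)$ by $\gamma(J-1)b/\beta+O(1)$. So the failure of the second condition contributes at most
\[
(1+o(1))\,\PP_N\big(U(z)<(m-\eps/2)L\big),
\]
which is $o(1)$ by Proposition \ref{profile}. Thus $\E_NI\to1$.

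We turn to the second moment. If $|z-z'|>4s_1$, then $Q(v_z,v_{z'})=0$ by Newton's theorem, and $\E_N[\Lambda_z\Lambda_{z'}]=1+o(1)$. Otherwise, let $i$ be the largest index in $\{1,\dots,J-1\}$ with $|z-z'|\le4s_i$, and let $\tilde v=\sum_{j>i}v_{z'}^j$. Either $\tilde v=0$ or $|z-z'|>4s_{i+1}$, so $Q(v_z,\tilde v)=O(1)$ by \eqref{cov}. We bound $W_{v_{z'}^j}$ for $j\le i$ using $E_{z'}$, and apply \eqref{gauss} to $\gamma(v_z+\tilde v)$. This gives
\[
\E_N[\Lambda_z\Lambda_{z'}\one_{E_{z'}}]\lesssim\exp\Big(\frac{ib}\beta\Big(\frac{\gamma^2}2+\gamma\eps\Big)\Big).
\]
The pairs $(z,z')$ with this value of $i$ have measure $O(e^{-2ib})$, so they contribute $o(1)$. Hence $\E_NI^2\le1+o(1)$, and $I\to1$ in probability.

Therefore, with probability $1-o(1)$, some $E_z$ occurs, and
\[
\frac1L\max_\D U\ge m-\eps+\frac\gamma\beta\cdot\frac{J-1}{2J+2}.
\]
Letting $\eps\to0$, $J\to\infty$ and $\gamma\to2\sqrt\beta$ completes the proof.
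\end{proof}

\section{Main Technical Estimate}\label{tech}

We now prove Proposition \ref{transport}. Fix an admissible $v$, and write
\[
S=\supp v,\qquad\psi=\frac v{N\mu},\qquad\phi=\mathrm{Id}+\psi,\qquad\lambda=N\mu\ell^2,\qquad\theta=N^{-\delta/4}.
\]
Powers of $L$ will be harmless, so we write $A\prec B$ if $|A|\le L^CB$ for a constant $C$.

By \textbf{(A3)} and \eqref{admissible}, there is $c>0$ such that on each disk $\D(x,c\ell(x))$ with $x\in S$, the functions $\mu$ and $\ell$ vary by bounded factors and $|\nabla^j\mu|\lesssim\mu\ell^{-j}$. Let $S'$ be the union of these disks. On $S'$,
\begin{equation}\label{psi}
|\nabla^j\psi|\lesssim\ell^{1-j}/\lambda\quad(j=0,1,2),\qquad1/\lambda\lesssim\theta^4 .
\end{equation}
In particular, $\phi$ is a diffeomorphism of $\CC$ that fixes every point outside $S$.

The function $\ell$ is $1$-Lipschitz and $\int_{2B_0}\ell^{-2}\lesssim L$. So there is a Whitney partition of unity $(\chi_\alpha)$ on $B_0$ with $O(L\theta^{-2})$ members, such that
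\[
\supp\chi_\alpha\subset D_\alpha=\D(y_\alpha,\theta\ell_\alpha),\qquad\ell_\alpha=\ell(y_\alpha),\qquad|\nabla^j\chi_\alpha|\lesssim(\theta\ell_\alpha)^{-j}.
\]
Let $X\in\cG'$ and $\nu=\nu_X$. If $8D_\alpha$ meets $S$, then $\theta^2\lambda(y_\alpha)\gg L^5$. So \eqref{bump} gives
\begin{equation}\label{mass}
\int\chi_\alpha\,d\nu\prec1,\qquad|\nu|(8D_\alpha)\lesssim\theta^2\lambda(y_\alpha),\qquad\text{and hence}\qquad\int_S\frac{d|\nu|}\lambda\prec1 .
\end{equation}

We first expand the energy. Regard $\psi$ as complex valued, and put
\[
q(x,y)=\frac{\psi(x)-\psi(y)}{x-y},\qquad q(x,x)=0,\qquad\eta=N(\phi_\#\mu-\mu).
\]

\begin{lem}\label{split}
We have $\cH(\phi X)-\cH(X)=T_0+T_1+T_2$, where
\[
T_0=\frac12\int\g*\eta\,d\eta,\qquad T_1=\int(\g*\eta)\circ\phi\,d\nu,\qquad T_2=-\frac12\iint\log|1+q|\,d\nu\,d\nu .
\]
\end{lem}
\begin{proof}
Off the diagonal, $k(x,y):=-\log|1+q(x,y)|$ equals $\g(\phi(x)-\phi(y))-\g(x-y)$. Since $\zeta\circ\phi=\zeta$, we have $V\circ\phi-V=h-h\circ\phi$. Thus
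\[
\cH(\phi X)-\cH(X)=\frac12\iint k\,d(\nu+N\mu)^{\otimes2}+N\int(h-h\circ\phi)\,d(\nu+N\mu).
\]
Moreover $\int k(x,y)\,d\mu(y)=(\g*\phi_\#\mu)(\phi(x))-h(x)$. The terms of degree $0$, $1$ and $2$ in $\nu$ are therefore $T_0$, $T_1$ and $T_2$.
\end{proof}

\begin{lem}[Transport of a linear statistic]\label{linear}
Let $f=f_1+f_2$, where $\nabla f_1\prec\ell^{-1}$, $\nabla^2f_1\prec\ell^{-2}$ and $\nabla f_2\prec\theta^4\ell^{-1}$ on $S'$. Then, on $\cG'$,
\[
\int(f\circ\phi-f)\,d\nu\prec\theta,\qquad N\int(f\circ\phi-f)\,d\mu-\int v\cdot\nabla f_1\prec\theta^4 .
\]
\end{lem}
\begin{proof}
Let $G=\psi\cdot\nabla f_1$. By \eqref{psi}, $f\circ\phi-f-G\prec\theta^4\lambda^{-1}\one_S$. By \eqref{mass}, the integral of this remainder against $|\nu|=\sum\delta_{x_i}+N\mu$ is $\prec\theta^4$. This proves the second claim.

For the first claim, note that $|G|+\ell|\nabla G|\prec1/\lambda$. For $D_\alpha$ meeting $S$, \eqref{mass} gives
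\[
\int\chi_\alpha G\,d\nu=G(y_\alpha)\int\chi_\alpha\,d\nu+\int\chi_\alpha\big(G-G(y_\alpha)\big)\,d\nu\prec\theta^4+\theta^3 .
\]
It remains to sum over the $O(L\theta^{-2})$ values of $\alpha$.
\end{proof}

\begin{prop}[Control of $T_0$ and $T_1$]\label{T01}
On $\cG'$, we have $T_0=\frac12Q(v,v)+o(1)$ and $T_1=-\int\g*\dv v\,d\nu+o(1)$.
\end{prop}
\begin{proof}
For $x\in S$, a Taylor expansion and \eqref{psi} give
\[
\eta(\phi(x))=N\Big(\frac{\mu(x)}{\det\nabla\phi(x)}-\mu(\phi(x))\Big)=-\dv v(x)+O\Big(\frac1{\lambda\ell^2}\Big).
\]
Replacing $\dv v(x)$ by $\dv v(\phi(x))$ makes an error of the same order. Hence $\eta=-\dv v+\eta'$ with $|\eta'|\lesssim\theta^4\ell^{-2}\one_S$. Since $\int_S|\g(x-y)|\ell(y)^{-2}\,dy\lesssim L^2$ for $x\in S$, we get $T_0-\frac12Q(v,v)\prec\theta^4$.

Put $f_1=-\g*\dv v$ and $f_2=\g*\eta'$. These functions satisfy the hypotheses of Lemma \ref{linear}. To see this at a point $x$, split the density smoothly at distance of order $\ell(x)$ from $x$. For the near part, use the pointwise bounds on $\dv v$, $\nabla\dv v$ and $\eta'$. For the far part, use $|\nabla^j\g|\lesssim\ell(x)^{-j}$ and $\int_S\ell^{-2}\lesssim L$. Therefore $T_1=\int(f_1+f_2)\,d\nu+o(1)$. Finally,
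\[
\int f_2\,d\nu=\int\big((n-N)h-U_X\big)\,\eta'\prec\theta^4,
\]
because $K(X)\le L^5$ and $\ell$ varies by a bounded factor on disks of radius $1/N$.
\end{proof}

\begin{prop}[Control of $T_2$]\label{T2}
On $\cG'$, we have $T_2=-\frac12\iint\re q\,d\nu\,d\nu+o(1)$.
\end{prop}
\begin{proof}
Let $k_2=\re q-\log|1+q|=O(|q|^2)$. We must bound the sum over $\alpha,\alpha'$ of
\[
\iint\chi_\alpha(x)\chi_{\alpha'}(y)k_2(x,y)\,d\nu(x)\,d\nu(y).
\]

First fix $\alpha$, and consider all $\alpha'$ for which $2D_{\alpha'}$ meets $2D_\alpha$. For these, $D_{\alpha'}\subset8D_\alpha$. If $8D_\alpha$ does not meet $S$, then $q=0$ on $8D_\alpha\times8D_\alpha$. Otherwise $|q|\lesssim1/\lambda(y_\alpha)$ there, and by \eqref{mass} these $\alpha'$ together contribute $O(\theta^4)$. The sum over $\alpha$ is $\prec\theta^2$.

For the remaining pairs, $|x-y|\ge\theta(\ell_\alpha+\ell_{\alpha'})$ on $D_\alpha\times D_{\alpha'}$. On this set \eqref{psi} gives
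\[
|\nabla_x^i\nabla_y^jq|\lesssim\theta^4(\theta\ell_\alpha)^{-i}(\theta\ell_{\alpha'})^{-j}\qquad(0\le i,j\le2).
\]
Since $k_2$ vanishes to second order in $q$, the function $\chi_\alpha(x)\chi_{\alpha'}(y)k_2(x,y)$ obeys the same bounds with $\theta^8$ in place of $\theta^4$. We apply \eqref{bump} once in each variable, and find that each such pair contributes $\prec\theta^8$. The sum over these pairs is $\prec\theta^4$.
\end{proof}

\begin{lem}\label{stable}
We have $\cG\subset\phi\,\cG'$.
\end{lem}
\begin{proof}
Let $X\in\cG$, $x_i'=\phi^{-1}(x_i)$ and $t_i=|x_i'-x_i|$. Only the points in $S$ move, and they stay in $S$. For every $x$ and $y'$, the average of $|y-y'|^{-1}$ over $y\in\D(x,1/N)$ is $O((|x-y'|+1/N)^{-1})$. Integrating in $y'$ along the segment from $x_i$ to $x_i'$ gives
\[
\fint_{\D(x,1/N)}\big|\log|y-x_i'|-\log|y-x_i|\big|\,dy\lesssim L\min\Big(1,\frac{t_i}{|x-x_i|}\Big).
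\]
Cover $S$ by $O(L)$ disks $B=\D(y,c\ell(y)/2)$ with $y\in S$. In one of them, put $\varrho=N\mu(y)$, so that $t_i\lesssim1/(\varrho\ell(y))$. By \eqref{bump}, a square of side $\varrho^{-1/2}$ meeting $B$ contains $O(L^2)$ particles. Hence
\[
\sum_{x_i\in B}\min\Big(1,\frac{t_i}{|x-x_i|}\Big)\lesssim L^2\Big(1+\frac1{\ell(y)}\int_{2B}\frac{dy'}{|x-y'|}\Big)\lesssim L^2 .
\]
Summing over the disks, we obtain $K(\phi^{-1}X)\lesssim L^4$. So $\phi^{-1}X\in\cG'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{transport}]
Define
\[
W_v=-\int\g*\dv v\,d\nu-\frac12\iint\re q\,d\nu\,d\nu-\frac1\beta\sum_i\dv\psi(x_i),
\]
which is linear in $v$. By \eqref{psi} and \eqref{mass}, $\sum_i(\log\det\nabla\phi-\dv\psi)(x_i)\prec\theta^4$ on $\cG'$. With Lemma \ref{split} and Propositions \ref{T01} and \ref{T2}, this gives
\[
\mathcal E(X):=\beta\big(\cH(\phi X)-\cH(X)\big)-\sum_i\log\det\nabla\phi(x_i)=\beta W_v+\frac\beta2Q(v,v)+o(1),
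\]
uniformly on $\cG'$. By a change of variables,
\[
\E_n\big[\one_{\cG'}F(\phi X)e^{-\mathcal E(X)}\big]=\E_n[\one_{\phi\cG'}F].
\]
By Lemma \ref{stable}, the right side lies between $\E_n[\one_\cG F]$ and $\E_nF$. This proves \eqref{shiftlaw}.

In the situation of \eqref{shiftpot}, we have $|x-y|\asymp\ell(x)$ on $S'$, provided $c$ is small. So Lemma \ref{linear} applies with $f_1=\log|\cdot-y|$ and $f_2=0$. It gives
\[
U_{\phi X}(y)-U_X(y)=\int v\cdot\nabla f_1+o(1)=(\g*\dv v)(y)+o(1).\qedhere
\]
\end{proof}

\end{document}
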